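# Kernel-based quantile regression with vanishing regularization interpolates a determinantal point process

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A kernel-based quantile regression fit passes exactly through some of the observations, and their number is commonly used as the dimension of the fit. We approximate the joint law of the locations and coefficients of these observations in the regime $\lambda_n\to0$, in which the method is consistent. The approximating law is a determinantal point process with independent uniform coefficients, whose expected size $\mathcal N$ is an effective dimension. We assume that the conditional log-density of the response has a bounded second derivative.

For every bounded kernel and every input distribution we prove a finite-sample relative entropy bound with absolute constants. If the first derivative is also bounded, the two sets can be matched up to $o(1+\mathcal N)$ points whenever $\lambda_n^2n\to\infty$, and at this generality the condition is necessary. For Sobolev kernels on a cube we prove the matching for every null sequence with $\mathcal N=o(n)$. This second result requires an integrable response, an input density bounded above and below, and a conditional density bounded below at the quantile. In a location model with normal inputs and the Gaussian kernel, we obtain the semicircle, sine and Tracy–Widom laws.

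KEY WORDS: degrees of freedom; determinantal point process; effective dimension; kernel; quantile regression; relative entropy

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from a distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$ is closed. We write $\mu$ for the law of $X_i$ and assume that $Y_i$ has conditional densities $p(y|x)$. Let $k$ be a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(\cdot,x)$. All kernels in this paper are bounded, and we scale them so that $k(x,x)\le1$.

For $\tau\in(0,1)$ let $L_\tau(r)=r(\tau-\mathbf 1_{\{r<0\}})$ be the pinball loss of Koenker and Bassett [1]. Kernel-based quantile regression (KBQR), due to Schölkopf *et al.* [2] and Takeuchi *et al.* [3], estimates the conditional $\tau$-quantile function $f^*$ by
$$\hat f:=\arg\min_{f\in H}\ \frac1n\sum_{i=1}^nL_\tau(Y_i-f(X_i))+\lambda\|f\|_H^2. \tag{1}$$
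The minimizer is characterized by
$$\hat f=\varepsilon\sum_{i=1}^na_i\Phi(X_i),\qquad a_i\in\partial L_\tau(r_i),\qquad r_i:=Y_i-\hat f(X_i),\qquad \varepsilon:=\frac1{2n\lambda}. \tag{2}$$
Christmann and Steinwart [4] proved that KBQR is consistent if $H$ is rich enough, $\mathbb E|Y|<\infty$, $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. Later work treats heavy tails [5], learning rates [6] and stronger norms [7].

These results do not describe the solution of (2) itself. An observation above the fit has $a_i=\tau$ and one below has $a_i=\tau-1$. Neither changes the fit when its response moves slightly. The fit responds only to the *interpolated* observations
$$S:=\{i:r_i=0\},\qquad \mathcal S:=\{(X_i,a_i):i\in S\}\subset E:=\mathcal X\times[\tau-1,\tau].$$
For this reason Koenker *et al.* [8] used $|S|$ as the dimension of a quantile smoothing spline in model selection. Li *et al.* [9] showed that for KBQR the divergence of the fitted values equals $|S|$. We ask how large $S$ is, where its points lie, and how their coefficients are distributed.

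Our first main result, Theorem 2, answers these questions for all bounded kernels at once. Suppose that the first two derivatives of $\log p(\cdot|x)$ are bounded. Then there is an explicit determinantal point process $\Xi$, of expected size $\mathcal N$, such that
$$\mathrm{KL}(\mathcal S\,\|\,\Xi)\le C\,\frac{1+\mathcal N}{\lambda^2n}$$
as soon as $\lambda^2n$ exceeds a constant. The constants do not depend on the kernel, the input distribution or the dimension. The condition $\lambda_n^2n\to\infty$ of [4] turns out to be the exact threshold for matching $\mathcal S$ with $\Xi$ at this generality.

Our second main result, Theorem 4, goes beyond this threshold for Sobolev kernels and regular distributions. It covers all $\lambda_n\to0$ with $\mathcal N=o(n)$, including the rate-optimal choices.

The closest earlier result is that of Knight [10]. He found the limit law of the covariates in the basic solution of unregularized linear quantile regression in fixed dimension. There the number of interpolated points is fixed, whereas here it is random and diverges. Determinantal processes have also been proposed as designs for kernel interpolation [11, 12]. Our results say that KBQR selects such a design by itself. The proofs use a continuous version of an entropy inequality of Cryan *et al.* [13].

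Section 2 gives the exact law of the coefficients and defines $\Xi$. The main theorems are stated in Section 3, and Section 4 works out two examples. The Appendix contains all proofs.

## 2. THE COEFFICIENTS AND THE REFERENCE PROCESS

Let $\Gamma:=\{(r,a):a\in\partial L_\tau(r)\}$. This curve consists of two half-lines and the segment $\{0\}\times[\tau-1,\tau]$. We equip $\mathcal X\times\Gamma$ with the product of $\mu$ and length measure. For a family of inputs indexed by $I$, we denote its Gram matrix by $K_I$. An empty determinant equals $1$.

**Proposition 1**
The coefficients in (2) are almost surely unique. The variables $z_i=(X_i,r_i,a_i)$, $1\le i\le n$, have the joint density
$$\det(\varepsilon K_S)\prod_{i=1}^np\Big(r_i+\varepsilon\sum_{j=1}^na_jk(x_i,x_j)\,\Big|\,x_i\Big),\qquad S=\{i:r_i=0\}. \tag{3}$$

This is a kernel counterpart of the finite-sample density in [1]. We will often use the consequence that (3) integrates to one for every $n$, every $\varepsilon>0$, every kernel and every conditional density.

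Now let $w\ge0$ be a bounded measurable function on $\mathcal X$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the operator $T:=\int w\,\Phi\otimes\Phi\,d\mu$ on $H$, and put
$$\mathcal N:=\sum_j\frac{\sigma_j}{\sigma_j+2\lambda},\qquad Z:=\prod_j\Big(1+\frac{\sigma_j}{2\lambda}\Big),\qquad G(x,x'):=\langle\Phi(x),(T+2\lambda)^{-1}\Phi(x')\rangle .$$
Thus $\mathcal N$ is a weighted version of the effective dimension of least squares theory [14]. We define a random finite subset $\Xi=\Xi_{w,\lambda}$ of $E$ by
$$\mathbb EF(\Xi)=\frac1Z\sum_{m\ge0}\frac1{m!}\int_{E^m}F(\xi)\det\Big(\frac{K_\xi}{2\lambda}\Big)\prod_{(x,a)\in\xi}w(x)\,\mu(dx)\,da. \tag{4}$$
This is the determinantal point process with kernel $G$ relative to $w\,d\mu\,da$; see [15, 16]. Given the locations, its coefficients are independent and uniform on $[\tau-1,\tau]$. Its size is a sum of independent Bernoulli variables with parameters $\sigma_j/(\sigma_j+2\lambda)$, so $\mathbb E|\Xi|=\mathcal N$.

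We compare random sets through the relative entropy $\mathrm{KL}$ of their laws and through
$$W(\mathcal S,\Xi):=\inf\mathbb E\,|\mathcal S\,\triangle\,\Xi|,$$
where the infimum runs over all couplings. A point counts as matched only if both its location and its coefficient agree exactly.

## 3. MAIN RESULTS

From now on we assume that $p(\cdot|x)$ is positive and twice differentiable, and that for some $\beta>0$
$$|\partial_y^2\log p(y|x)|\le\beta^2\quad\text{for all }x,y. \tag{5}$$
We write $\psi(x,y):=\partial_y\log p(y|x)$. Condition (5) holds in location-scale models with an arbitrary location function, a scale function bounded away from zero, and normal, logistic or Student errors. In particular it holds in the simulation model of [4]. For logistic and Student errors, including Cauchy errors, $\psi$ is also bounded.

Let $f_{P,\lambda}$ be the minimizer of $\mathbb E[L_\tau(Y-f(X))-L_\tau(Y)]+\lambda\|f\|_H^2$ over $H$. It exists and is unique without any moment condition [5].

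**Theorem 2**
There are absolute constants $c,C>0$ with the following property. Assume (5), let $w(x):=p(f_{P,\lambda}(x)|x)$, and put
$$\eta^2:=\frac{\beta^2}{\lambda^2n}\Big(1+\min\{\log n,\ \beta^{-2}\|\psi\|_\infty^2\}\Big).$$
If $\eta\le c$, then
$$\mathrm{KL}(\mathcal S\,\|\,\Xi_{w,\lambda})\le C(1+\mathcal N)\eta^2,\qquad W(\mathcal S,\Xi_{w,\lambda})\le C(1+\mathcal N)\eta .$$

Nothing is assumed about $\mu$, the eigenvalues or the smoothness of $f^*$. Since the constants are absolute, $k$, $d$ and $P$ may all vary with $n$. By Pinsker's inequality, the total variation distance between the two laws tends to zero whenever $(1+\mathcal N)\eta^2\to0$.

The next statement identifies the admissible regularization sequences.

**Corollary 3**
For a positive null sequence $(\lambda_n)$ the following are equivalent:

(i) $\lambda_n^2n\to\infty$.

(ii) With $w$ as in Theorem 2, $W(\mathcal S,\Xi_{w,\lambda_n})=o(1+\mathcal N)$ for all $\tau$, $\mathcal X$, $k$ and all $P$ that satisfy (5) and have bounded $\psi$.

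In the example proving necessity, it is the coefficients that fail to be uniform. For particular kernels much smaller $\lambda_n$ are admissible. This matters because the choice $\lambda_n\asymp n^{-2s/(2s+d)}$, which gives the optimal rate for quantile functions in the Sobolev space $H^s$ (see [6]), violates (i).

**Theorem 4**
Let $\mathcal X=[0,1]^d$, and let $H=H^s(\mathcal X)$ with an equivalent norm, where $s>d/2$. Suppose that $\mu$ has a density bounded away from zero and infinity. Assume (5), $\mathbb E|Y|<\infty$, and that $w(x):=p(f^*(x)|x)$ is bounded away from zero. If
$$\lambda_n\to0\quad\text{and}\quad n\lambda_n^{d/(2s)}\to\infty, \tag{6}$$
then $W(\mathcal S,\Xi_{w,\lambda_n})=o(\mathcal N)$.

Here $\mathcal N\asymp\lambda_n^{-d/(2s)}$, so (6) says exactly that $\mathcal N\to\infty$ and $\mathcal N=o(n)$. Since $|S|\le n$, the conclusion is false if $\limsup\mathcal N/n>1$. The theorem does not require $f^*$ to be smooth or even bounded.

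Two statistical consequences follow. Let $\hat f^{(i)}$ be the minimizer of (1) with the $i$th summand omitted.

**Corollary 5**
With $W=W(\mathcal S,\Xi_{w,\lambda})$ we have $\big|\mathbb E|S|-\mathcal N\big|\le W$, $\ \mathbb E\big||S|-\mathcal N\big|\le W+\sqrt{\mathcal N}$, and
$$\Big|\mathbb P\big(Y_1<\hat f^{(1)}(X_1)\big)-\mathbb P\big(Y_1<\hat f(X_1)\big)-(1-\tau)\frac{\mathcal N}n\Big|\le\frac Wn .$$

Suppose that $\mathcal N\to\infty$ and that one of the two theorems gives $W=o(\mathcal N)$. Then $|S|/\mathcal N\to1$ in $L_1$, so the dimension of [8, 9] agrees asymptotically with the effective dimension. Moreover, the coverage at a new observation exceeds the strict coverage in the sample by $(1-\tau+o(1))\mathcal N/n$. For a related effect in high-dimensional linear models see Bai *et al.* [17].

## 4. EXAMPLES

### 4.1. Matérn kernels

Let $k(x,x')=(2\pi)^{-d}\int e^{i\langle\omega,x-x'\rangle}A(\gamma^{-2}+|\omega|^2)^{-s}\,d\omega$ with $A,\gamma>0$. Put $\alpha:=d/(2s)$, and let $V_d$ be the volume of the unit ball in $\mathbb R^d$.

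**Corollary 6**
In the situation of Theorem 4, let $k$ be this kernel and let $v:=w\,d\mu/dx$ be continuous. Then for every continuous $\varphi$ on $[0,1]^d$,
$$\lambda_n^\alpha\sum_{i\in S}\varphi(X_i)\ \longrightarrow\ \frac{V_d}{(2\pi)^d}\Big(\frac A2\Big)^\alpha\frac{\pi\alpha}{\sin\pi\alpha}\int\varphi\,v^\alpha\,dx\qquad\text{in }L_1 .$$

Taking $\varphi=1$ gives the number of interpolated observations with its exact constant. Their limiting density is proportional to the power $\alpha$ of the joint density of $(X,Y)$ along the quantile surface.

### 4.2. The Gaussian RBF kernel

Let $\mathcal X=\mathbb R$ and $k(x,x')=\exp(-\gamma^{-2}(x-x')^2)$ with fixed $\gamma$. Put $\omega:=(1/4+2\gamma^{-2})^{1/4}$ and $q:=(2\omega^2-1)/(2\omega^2+1)$.

**Corollary 7**
Let $X$ be standard normal and $Y=f^*(X)+e$ with $f^*\in H$. Suppose that $e$ is independent of $X$, has $\tau$-quantile zero, and that (5) holds. Let $\lambda_n\to0$ and $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$. Put $N:=\lfloor\log\lambda_n/\log q\rfloor$ and $t_i:=\omega X_i$ for $i\in S$. Then:

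(i) The measure $N^{-1}\sum_{i\in S}\delta_{t_i/\sqrt{2N}}$ converges weakly in probability to the semicircle law on $[-1,1]$.

(ii) The points $\sqrt{2N}\,t_i/\pi$ converge in distribution to the sine process.

(iii) The variable $\sqrt2N^{1/6}(\max_{i\in S}t_i-\sqrt{2N})$ converges in distribution to the Tracy–Widom law $F_2$.

These are the limit laws of the Gaussian unitary ensemble (GUE). For constant $w$, the locations of $\Xi$ in this example form the Moshe–Neuberger–Shapiro model, whose scaling limits were studied by Johansson [18].

## 5. CONCLUSION

Under (5), the observations interpolated by KBQR are close to a determinantal point process with uniform coefficients. For arbitrary bounded kernels this holds if $\lambda_n^2n\to\infty$ and $\psi$ is bounded, or if $\lambda_n^2n/\log n\to\infty$. For Sobolev kernels and the distributions of Theorem 4 it holds whenever $1\ll\mathcal N\ll n$.

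We have not treated data-dependent regularization, Gaussian kernels with $\lambda_n=O(n^{-1/2})$, or the regime in which $\mathcal N$ is a fixed fraction of $n$. It is also open whether the locations alone are determinantal under a weaker condition than that of Corollary 3.

## APPENDIX

Replacing $(Y,\lambda)$ by $(\beta Y,\lambda/\beta)$ changes none of $\mathcal S$, $\Xi$ and $\eta$. We therefore assume $\beta=1$ in the proofs of the theorems. Then
$$|\log p(y+t|x)-\log p(y|x)-t\psi(x,y)|\le t^2/2. \tag{A1}$$
Integrating the resulting lower bound for $p(y+t|x)$, once over $y$ and once over $t$, gives
$$\mathbb E[e^{t\psi(X,Y)}\,|\,X]\le e^{t^2/2},\qquad p(y|x)\le e^{-\psi(x,y)^2/2}\le1. \tag{A2}$$

We use three standard facts on determinantal processes with symmetric kernels [15, 16]. The intensity of $\Xi$ is $G(x,x)w\,d\mu\,da$.

(D1) For $\varphi\ge0$ we have $\log\mathbb E\exp(\sum_\Xi\varphi)\le\mathbb E\sum_\Xi(e^\varphi-1)$.

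(D2) For real $\varphi$ we have $\mathrm{Var}(\sum_\Xi\varphi)\le\mathbb E\sum_\Xi\varphi^2$.

(D3) The reduced Palm process at a point with location $x_0$ is determinantal with kernel $G-G(\cdot,x_0)G(x_0,\cdot)/G(x_0,x_0)$. Its intensity is thus smaller than that of $\Xi$, by a measure of total mass at most one.

*Proof of Proposition 1*
Fix the inputs, with Gram matrix $K$. By (2), the map $\Theta(r,a):=r+\varepsilon Ka$ takes $\Gamma^n$ onto $\mathbb R^n$, and the preimages of $y$ are the solutions of (2) for the responses $y$. The set $\Gamma^n$ has $3^n$ faces, specified by $S$ and by the signs of the other residuals. On each face $\Theta$ is affine in the free coordinates $(a_S,r_{S^c})$. Its Jacobian is block triangular with determinant $\det(\varepsilon K_S)$. Faces with vanishing determinant have null images.

Two preimages of $y$ give the same $\hat f$, hence the same $r$ and the same coefficients outside $S$. Therefore $K_S(a_S-a_S')=0$, and the preimages coincide unless $\det K_S=0$. So almost every $y$ has exactly one preimage, and a change of variables gives (3). □

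We next introduce a version of $\Xi$ with $n$ labelled places. Let $E_*:=E\cup\{*\}$, equipped with the measure $w\,d\mu\,da$ on $E$ and a unit mass at $*$. For $\theta\in E_*^n$ put $S:=\{i:\theta_i\ne*\}$. Let $\pi_n$ be the law on $E_*^n$ with density proportional to $\det(\varepsilon K_S)$.

Under $\pi_n$, the set $\Xi_n:=\{\theta_i:i\in S\}$ has a density relative to $\Xi$ that is proportional to $\prod_{0\le i<|\xi|}(1-i/n)_+$. This product lies between $1-|\xi|(|\xi|-1)/(2n)$ and $1$, and $\mathbb E|\Xi|(|\Xi|-1)\le\mathcal N^2$. Hence, for $\mathcal N^2<2n$,
$$\frac{d\,\mathrm{law}(\Xi_n)}{d\,\mathrm{law}(\Xi)}\le\Big(1-\frac{\mathcal N^2}{2n}\Big)^{-1}. \tag{A3}$$
For fixed $w$ and $\lambda$, the density tends to one pointwise as $n\to\infty$.

For a family of inputs indexed by $I$, let $k_I$ be the kernel obtained by projecting $\Phi$ onto the orthogonal complement of $\{\Phi(x_i):i\in I\}$. Let $S':=S\setminus\{n\}$. By the Schur complement formula, the conditional law of $\theta_n$ under $\pi_n$ has a density proportional to $1$ at $*$ and to $\varepsilon k_{S'}(x,x)$ at $(x,a)$.

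The following lemma is a continuous analogue of [13, Lemma 11]. Its proof uses the descent argument of Oppenheim [19].

**Lemma A1**
If $\nu$ is an exchangeable law on $E_*^n$ with $\mathrm{KL}(\nu\|\pi_n)<\infty$, then
$$\mathrm{KL}(\nu\|\pi_n)\le n\,\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot|\theta_1,\dots,\theta_{n-1})\,\big\|\,\pi_n(\cdot|\theta_1,\dots,\theta_{n-1})\big).$$

*Proof*
Write $\mathbb E_j$ for expectation under $\pi_n$ given $\theta_1,\dots,\theta_j$. We claim that for $0\le j\le n-2$ and bounded $g$,
$$\mathbb E_j[g(\theta_{j+1})g(\theta_{j+2})]\le(\mathbb E_jg(\theta_{j+1}))^2. \tag{A4}$$

Let $j=n-2$ and $I:=S\cap\{1,\dots,n-2\}$. The conditional density of the last two coordinates is proportional to $b(u)b(u')-c(u,u')^2$. Here $c=\varepsilon k_I$ on $E^2$, $c=0$ if an argument is $*$, $b(u)=c(u,u)$ on $E$, and $b(*)=1$. The kernel $c^2$ is positive semidefinite. Hence the quadratic form on the left of (A4) is non-positive on the hyperplane $\{\int gb=0\}$. If the form were positive at some $g$ with mean zero, it would be positive definite on the span of $g$ and $1$. This plane meets the hyperplane in a non-zero function, which is a contradiction. So (A4) holds for $j=n-2$.

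Now assume (A4) for $j+1$ and fix $\theta_1,\dots,\theta_j$. By exchangeability, $Rg(\theta_{j+1}):=\mathbb E_{j+1}g(\theta_{j+2})$ defines a self-adjoint contraction on $L_2$ of the conditional law of $\theta_{j+1}$. Averaging (A4) gives $\langle g,Rg\rangle\le\langle g,R^2g\rangle$, so the spectrum of $R$ lies in $[-1,0]\cup\{1\}$. If $Rg=g$, then $g(\theta_{j+1})=g(\theta_{j+2})$ almost surely. Given $\theta_{j+1}$, the event $\theta_{j+2}=*$ has positive probability, so such a $g$ is constant. Thus $R\le0$ on functions with mean zero, which is (A4) for $j$. By monotone convergence, (A4) extends to all $g\ge0$.

Let $h_j$ be the $\nu$-mean of the relative entropy between the two conditional laws of $\theta_{j+1}$ given $\theta_1,\dots,\theta_j$. The chain rule gives $\mathrm{KL}(\nu\|\pi_n)=h_0+\dots+h_{n-1}$. Let $g$ be the ratio of these two conditional densities. Apply the variational formula for relative entropy to the pair $(\theta_{j+1},\theta_{j+2})$, with the test function $\log g(\theta_{j+1})+\log g(\theta_{j+2})$. By (A4) this gives $h_j+h_{j+1}\ge2h_j$. So $h_j$ is non-decreasing, and the sum is at most $nh_{n-1}$. □

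We combine this lemma with an elementary bound. Let $\chi(t):=e^t-1-t$. If $\nu'$ and $\pi'$ are probability measures and $d\nu'/d\pi'$ is proportional to $e^\zeta$, then
$$\mathrm{KL}(\nu'\|\pi')=\int\zeta\,d\nu'+\log\int e^{-\zeta}d\nu'\le\int\chi(|\zeta|)\,d\nu'. \tag{A5}$$
We will always normalize $\zeta(*)=0$.

The next lemma is the transport form of a concentration inequality of the type proved by Pemantle and Peres [20].

**Lemma A2**
For every random finite set $\mathcal S'\subset E$ with $\mathbb E|\mathcal S'|<\infty$ and every $t\in(0,1/2]$,
$$W(\mathcal S',\Xi)\le t^{-1}\mathrm{KL}(\mathcal S'\|\Xi)+3t\mathcal N .$$

*Proof*
Let $F$ be a bounded measurable function of a finite set that changes by at most one when a point is added. Let $\nu_t$ have a density proportional to $e^{tF}$ relative to $\pi_n$, and put $\kappa(t):=\mathrm{KL}(\nu_t\|\pi_n)$. Lemma A1, (A5) and the variational formula give
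$$\kappa(t)\le\chi(t)\,\mathbb E_{\nu_t}|S|\le t^2\big(\kappa(t)+\log\mathbb Ee^{|\Xi_n|}\big).$$
Hence $\kappa(t)\le\frac43t^2\log\mathbb Ee^{|\Xi_n|}$. As in Herbst's argument, the derivative of $t^{-1}\log\mathbb Ee^{tF(\Xi_n)}$ equals $\kappa(t)/t^2$. We integrate, let $n\to\infty$ with $\lambda$ fixed using (A3), and apply (D1). This gives
$$\log\mathbb Ee^{tF(\Xi)}\le t\,\mathbb EF(\Xi)+3t^2\mathcal N .$$
By the variational formula, $\mathbb EF(\mathcal S')-\mathbb EF(\Xi)\le t^{-1}\mathrm{KL}(\mathcal S'\|\Xi)+3t\mathcal N$.

The total variation distance is a lower semicontinuous metric on the Polish space of finite counting measures on $E$, and it equals $|\xi\triangle\xi'|$ for sets. By Kantorovich–Rubinstein duality [21, Theorem 1.14], the supremum of $\mathbb EF(\mathcal S')-\mathbb EF(\Xi)$ over such $F$ is $W(\mathcal S',\Xi)$. □

*Proof of Theorem 2*
Put $\eta_0:=1/(\lambda\sqrt n)\le\eta$, so that $\varepsilon=\eta_0/(2\sqrt n)$. We may assume $\eta\le1$. All constants in this proof are absolute.

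*Step 1: three random quantities.* Let $\psi_i:=\psi(X_i,Y_i)$ and
$$U:=\|\hat f-f_{P,\lambda}\|_H,\qquad V:=\varepsilon\Big\|\sum_i\psi_i\Phi(X_i)\Big\|_H,\qquad\Psi:=\max_i|\psi_i|.$$

To bound $U$ we follow the stability argument of [4, Theorem A3]. With $h_i:=\tau-\mathbf 1\{Y_i<f_{P,\lambda}(X_i)\}$ we have $f_{P,\lambda}=n\varepsilon\,\mathbb Eh_1\Phi(X_1)$. Monotonicity of $\partial L_\tau$ gives $(a_i-h_i)(\hat f-f_{P,\lambda})(X_i)\le0$. Taking the inner product of (2) with $\hat f-f_{P,\lambda}$ therefore yields
$$U\le\varepsilon\Big\|\sum_i\big(h_i\Phi(X_i)-\mathbb Eh_i\Phi(X_i)\big)\Big\|_H .$$
The right side has mean at most $\eta_0/2$. By the bounded differences inequality, $\mathbb Ee^{cU^2/\eta_0^2}\le2$.

Given the inputs, let $\mathbf g$ be an independent centred normal vector with covariance $K$. By (A2) and $\operatorname{tr}K\le n$,
$$\mathbb Ee^{V^2/\eta_0^2}=\mathbb Ee^{\sum_i\psi_i\mathbf g_i/\sqrt{2n}}\le\mathbb Ee^{|\mathbf g|^2/(4n)}=\mathbb E\det\Big(I-\frac K{2n}\Big)^{-1/2}\le\sqrt2 .$$
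In the same way $\mathbb Ee^{\psi_i^2/4}\le\sqrt2$, so $\mathbb Ee^{\Psi^2/4}\le\sqrt2\,n$. Jensen's inequality, or the bound $\Psi\le\|\psi\|_\infty$, then gives $\mathbb E\exp(\Psi^2\eta_0^2/(4\eta^2))\le e$.

It follows that the symmetric function
$$\Delta:=2V+3n\varepsilon^2+2\varepsilon+(2\varepsilon+U)\Psi+U^2/2$$
of the sample satisfies $\mathbb Ee^{c\Delta/\eta}\le2$. If $\eta$ is small enough, we obtain
$$\mathbb Ee^{2\Delta}\le2,\qquad\mathbb E\chi(\Delta)^2\le C\eta^4. \tag{A6}$$

*Step 2: the conditional law of one coordinate.* Let $\theta_i:=(X_i,a_i)$ for $i\in S$ and $\theta_i:=*$ otherwise. The law $\nu$ of $\theta$ is exchangeable. Consider the law of $z$ with density proportional to $\det(\varepsilon K_S)\prod_ip(r_i+f_{P,\lambda}(x_i)|x_i)$. Its image under $z\mapsto\theta$ is $\pi_n$. By (A1), the logarithm of the ratio of (3) to this density is at most a constant plus $n(\Psi U+U^2/2)$. Hence $\mathrm{KL}(\nu\|\pi_n)<\infty$.

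We now condition on $z':=(z_1,\dots,z_{n-1})$. Put $g:=\varepsilon\sum_{i<n}a_i\Phi(X_i)$ and $y_i':=r_i+g(X_i)$. By (3), the conditional density of $z_n=(x,r,a)$ is proportional to
$$[\varepsilon k_{S'}(x,x)]^{\mathbf 1\{r=0\}}\ p\big(r+g(x)+\varepsilon ak(x,x)\,\big|\,x\big)\,\Lambda(x,a), \tag{A7}$$
where
$$\Lambda(x,a):=\prod_{i<n}\frac{p(y_i'+\varepsilon ak(X_i,x)\,|\,X_i)}{p(y_i'|X_i)}.$$
By (A1), for all $(x,a)$,
$$|\log\Lambda(x,a)|\le V':=\varepsilon\Big\|\sum_{i<n}\psi(X_i,y_i')\Phi(X_i)\Big\|_H+\frac{n\varepsilon^2}2 .$$
Since $|y_i'-Y_i|\le\varepsilon$, we have $V'\le V+\varepsilon\Psi+\frac32n\varepsilon^2$.

Let $M$ be the integral of (A7) over $\{r\ne0\}$. On the two half-lines of $\Gamma$, the argument of $p$ runs through $\mathbb R$ except for an interval of length at most $\varepsilon$. As $p\le1$, we get $|\log M|\le V'+2\varepsilon$.

Relative to $\pi_n(\cdot|\theta_1,\dots,\theta_{n-1})$, the law of $\theta_n$ given $z'$ thus has a density proportional to $e^\zeta$, where $\zeta(*)=0$ and
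$$e^{\zeta(x,a)}=\frac{p(g(x)+\varepsilon ak(x,x)\,|\,x)}{w(x)}\cdot\frac{\Lambda(x,a)}M .$$
If $n\in S$, the first quotient at $\theta_n$ equals $p(Y_n|X_n)/p(f_{P,\lambda}(X_n)|X_n)$, with $Y_n=\hat f(X_n)$. Its logarithm is at most $\Psi U+U^2/2$ in absolute value. Hence $|\zeta(\theta_n)|\le\Delta\,\mathbf 1\{n\in S\}$.

By convexity, conditioning on $z'$ instead of $\theta_1,\dots,\theta_{n-1}$ can only increase the right side in Lemma A1. With (A5), symmetry and (A6) we obtain
$$\mathrm{KL}(\nu\|\pi_n)\le\mathbb E\big[|S|\,\chi(\Delta)\big]\le C\eta^2\big(\mathbb E|S|^2\big)^{1/2}. \tag{A8}$$

*Step 3: the second moment of $|S|$.* Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is the projection onto the eigenvectors of $T$ with $\sigma_j>2\lambda$. There are $D\le2\mathcal N$ of these. Put $b(x):=\|\Phi_2(x)\|^2+\lambda$. Then $(2\lambda)^{-1}\int bw\,d\mu\le2\mathcal N+1/2$.

Call $j\in S$ *redundant* if $k_{S\setminus\{j\}}(X_j,X_j)\le8b(X_j)$. We claim that at least $|S|/2-2D$ indices are redundant. Let $v_j:=\Phi(X_j)/\sqrt{b(X_j)}$ for $j\in S$. Let $Q$ be the orthogonal projection of $\mathbb R^S$ onto the coefficient vectors $(c_j)$ for which $\sum_jc_jv_j$ has vanishing first component. Its range has codimension at most $D$, so $Q_{jj}<1/2$ for at most $2D$ indices. The vectors $u_j:=\sum_iQ_{ij}v_i$ involve only the second components of the $v_i$, which have norm at most one. Hence $\sum_j\|u_j\|^2\le|S|$, and $\|u_j\|^2>2$ for at most $|S|/2$ indices. For every remaining $j$, the squared distance from $v_j$ to the span of the other $v_i$ is at most $\|u_j\|^2/Q_{jj}^2\le8$. This proves the claim.

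Given $z'$, the density of $\theta_n$ on $E$ is at most $e^{\zeta}\varepsilon k_{S'}(x,x)$. By symmetry,
$$\begin{aligned}\mathbb E\big[e^{-\Delta}|S|^2(|S|/2-2D)\big]&\le n\,\mathbb E\big[e^{-\zeta(\theta_n)}(|S'|+1)^2\,\mathbf 1\{n\in S,\ n\text{ redundant}\}\big]\\&\le8n\varepsilon\int bw\,d\mu\cdot\mathbb E(|S|+1)^2 .\end{aligned}$$
Thus $\mathbb E[e^{-\Delta}|S|^3]\le C(1+\mathcal N)(1+\mathbb E|S|^2)$. Hölder's inequality gives $\mathbb E|S|^2\le(\mathbb Ee^{-\Delta}|S|^3)^{2/3}(\mathbb Ee^{2\Delta})^{1/3}$. Together with (A6), these two bounds imply $\mathbb E|S|^2\le C(1+\mathcal N)^2$.

*Step 4: conclusion.* By (A8) and Step 3, $\mathrm{KL}(\mathcal S\|\Xi_n)\le C(1+\mathcal N)\eta^2$. Since $\mathcal N\le\operatorname{tr}T/(2\lambda)\le1/(2\lambda)$, we have $\mathcal N^2/(2n)\le\eta^2/8$. So (A3) gives the first assertion. Lemma A2 with $t=\eta$ gives the second. □

*Proof of Corollary 3*
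Theorem 2 shows that (i) implies (ii). For the converse, suppose that $\lambda_n\sqrt n\to c_0<\infty$ along a subsequence. Let $\mathcal X$ be a single point, $k=1$, $\tau=1/2$, and let $Y$ be standard logistic. Then $f_{P,\lambda}=0$, $w=1/4$ and $\mathcal N\to1$. Both $\mathcal S$ and $\Xi$ have at most one point, and (ii) would give $W\to0$ and $\mathbb P(|S|=1)\to1$.

Let $F_n$ be the empirical distribution function of the responses. Then $\hat f\le t$ if and only if $F_n(t)-1/2+2\lambda_nt\ge0$. The central limit theorem shows that $\sqrt n\hat f$ is asymptotically $N(0,4)$.

If $S=\{j\}$, then (2) gives $a_j\equiv2n\lambda_n\hat f-(n-1)/2$ modulo $1$. Along the subsequence, therefore,
$$\Big|\mathbb E\sum_{j\in S}e^{2\pi ia_j}\Big|\to e^{-32\pi^2c_0^2}>0 .$$
The corresponding expectation for $\Xi$ is zero. The two differ by at most $W$, which is a contradiction. □

The proof of Theorem 2 rests on the fact that shifting all responses by $\varepsilon k(\cdot,x)$ hardly changes their likelihood. This fails for $\lambda\ll n^{-1/2}$. For Sobolev kernels, however, it fails in only $o(\mathcal N)$ directions. We will discretize the fit in those directions and use the normalization of (3) in all others.

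*Proof of Theorem 4*
Put $\alpha:=d/(2s)<1$ and $\lambda:=\lambda_n$. Constants may depend on $\tau$, $P$ and $k$. All $o(\mathcal N)$ terms are deterministic and uniform in the auxiliary objects introduced below.

We use the following classical properties of Sobolev embeddings [22]. The space $H$ is dense in $L_1(\mu)$, the eigenvalues satisfy $\sigma_j\asymp j^{-1/\alpha}$, and $\|f\|_\infty\le C\|f\|_H^\alpha\|f\|_{L_2(\mu)}^{1-\alpha}$. The unit ball of $H$ is covered by $\exp(C\delta^{-2\alpha})$ balls of radius $\delta$ in the supremum norm. Consequently,
$$\mathcal N\asymp\lambda^{-\alpha},\qquad\sup_xG(x,x)\le C\mathcal N,\qquad\log\det\Big(I+\frac{tT}{2\lambda}\Big)\le Ct^\alpha\mathcal N\quad(t>0). \tag{A9}$$
Since $w\ge c$, (A2) shows that $\psi(x,f^*(x))$ is bounded. By (A1),
$$\Big|\log\frac{p(f^*(x)+t\,|\,x)}{w(x)}\Big|\le C|t|+t^2/2. \tag{A10}$$

*Step 1: localization.* Let $\mathcal R$ denote the $L_\tau$-risk, and let $[f]_M$ be $f$ clipped to $[-M,M]$. With probability tending to one, $\lambda\|\hat f\|_H^2\le\mathbb E|Y|+1$. On this ball, the functions $L_\tau(y-[f]_M(x))-L_\tau(y)$ are bounded by $M$. Their metric entropy at each fixed scale is $O(\mathcal N)=o(n)$, so by Hoeffding's inequality they obey a uniform law of large numbers.

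We also have $L_\tau(y-[t]_M)\le L_\tau(y-t)+(|y|-M)_+$. Comparing $\hat f$ in (1) with fixed elements of $H$ and using denseness, we obtain
$$\mathcal R([\hat f]_M)-\mathcal R(f^*)+\lambda\|\hat f\|_H^2\le\mathbb E(|Y|-M)_++o_{\mathbb P}(1).$$
By (A10), $\mathcal R(f)-\mathcal R(f^*)\ge c\int\min\{1,|f-f^*|^2\}\,d\mu$. Since $M$ is arbitrary, $\lambda\|\hat f\|_H^2$ and $\int\min\{1,|\hat f-f^*|\}\,d\mu$ tend to zero in probability.

Put $\kappa:=(n/\mathcal N)^{1/4}\to\infty$. We can choose $\delta=\delta_n\to0$ with $\delta\ge1/\kappa$ such that, with probability tending to one, $\hat f$ lies in
$$\{f\in H:\ \lambda\|f\|_H^2\le\delta^4,\ \mu(|f-f^*|>\delta)\le\delta\}.$$
This set contains a $\delta$-net in the supremum norm of size at most $\exp(C\delta^{2\alpha}\mathcal N)$. With each element $f_0$ of the net we associate $B:=\{|f_0-f^*|>\delta\}$. This gives a family $\mathcal B$ of $e^{o(\mathcal N)}$ sets with $\mu(B)\le\delta$.

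Next we bound $|S|$. In (3), estimate the factors with $i\in S$ by $1\le Cw(x_i)$. For fixed interpolated coordinates, the remaining factors integrate to at most one, by Proposition 1 for a shifted conditional density. Hence $\mathbb E2^{|S|}\le\det(I+CT/\lambda)\le e^{C\mathcal N}$. So there is a constant $C_1$ with $\mathbb E[|S|\mathbf 1\{|S|>C_1\mathcal N\}]\to0$.

It follows that the union $\Omega$ of the events
$$\Omega_B:=\{\lambda\|\hat f\|_H^2\le1,\ \ |\hat f-f^*|\le2\delta\text{ on }B^c,\ \ |S|\le C_1\mathcal N\},\qquad B\in\mathcal B,$$
has probability tending to one. In Steps 2–4 we fix $B\in\mathcal B$.

*Step 2: splitting the space.* Let $H_1$ be spanned by the eigenvectors of $T$ with $\sigma_j>\kappa\lambda$, and let $D:=\dim H_1$. Then $D\le C\kappa^{-\alpha}\mathcal N$. For $j\le D$ we have $\sigma_j\le C(D/j)^{1/\alpha}\sigma_{D+1}\le C(D/j)^{1/\alpha}\kappa\lambda$. Therefore
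$$\sum_{j\le D}\log(1+\sigma_j/\lambda)\le CD\log\kappa=o(\mathcal N). \tag{A11}$$

Let $k_2$ be the kernel of $H_2:=H_1^\perp$. Define $T_2,G_2,Z_2,\Xi^{(2)}$ from $k_2$, $w$ and $\lambda$ as in Section 2. By (A11), $Z_2=Ze^{-o(\mathcal N)}$. We have $G_2(x,x)\le G(x,x)\le C\mathcal N$, and all eigenvalues of $T_2$ are at most $\kappa\lambda$. An expansion in eigenvectors gives
$$\sup|k_2|\le C\kappa\lambda\mathcal N,\qquad\sup_x\int k_2(x,\cdot)^2\,d\mu\le C\kappa^2\lambda^2\mathcal N. \tag{A12}$$

Define $T_B$ and $Z_B$ from $k_2$ and the weight $w\mathbf 1_B$. For $0<t\le1$, monotonicity and concavity of $\log\det$ give
$$\log Z_B\le\log\det\Big(I+\frac{tT_2}{2\lambda}\Big)+\operatorname{tr}\big[T_B(tT_2+2\lambda)^{-1}\big]\le C(t^\alpha+\delta/t)\mathcal N .$$
Taking $t=\sqrt\delta$ shows that $Z_B=e^{o(\mathcal N)}$.

For a finite set $\xi\subset E$ put $\ell_\xi:=\varepsilon\sum_{(x,a)\in\xi}ak_2(\cdot,x)$. Let $\Xi'$ consist of the points of $\Xi^{(2)}$ with location outside $B$, and put $\bar\ell_\xi:=\ell_\xi-\mathbb E\ell_{\Xi'}$. Note that $\varepsilon\kappa\lambda\mathcal N=\kappa^{-3}/2$. We claim that
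$$\sup_x\mathbb E\,\bar\ell_{\Xi'}(x)^2\le C\kappa^{-6},\qquad\mathbb E\sum_{(x,a)\in\Xi'}\bar\ell_{\Xi'}(x)^2\le C\kappa^{-6}\mathcal N. \tag{A13}$$
The first bound follows from (D2) and (A12). For the second, pass to the Palm law at $(x,a)$. By (D3) the variance of $\ell_{\Xi'}(x)$ is still at most $C\kappa^{-6}$. Its mean, including the contribution of $(x,a)$ itself, changes by at most $2\varepsilon\sup|k_2|\le C\kappa^{-3}$. Integration against the intensity proves the claim.

*Step 3: configurations without interpolation.* Let $g$ be bounded and measurable, and let $n-C_1\mathcal N\le N\le n$. For $z\in(\mathcal X\times\Gamma)^N$ put $u_z:=g+\varepsilon\sum_{i\le N}a_ik_2(\cdot,x_i)$. Let $A(g)$ be the set of $z$ with all $r_i\ne0$ and $\int_{B^c}(u_z-f^*)^2d\mu\le9\delta^2$. We show that
$$I_N(g):=\int_{A(g)}\prod_{i\le N}p(r_i+u_z(x_i)\,|\,x_i)\,dz\ \le\ \frac{e^{o(\mathcal N)}}Z. \tag{A14}$$

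For a set $\xi$ of $m$ points with locations outside $B$, define
$$F(\xi):=\frac{(N/n)^m}{(m+1)(m+2)}\int_{A(g)}\prod_{(x,a)\in\xi}\frac{p(u_z(x)+\bar\ell_\xi(x)\,|\,x)}{w(x)}\prod_{i\le N}p\big(r_i+u_z(x_i)+\bar\ell_\xi(x_i)\,\big|\,x_i\big)\,dz .$$
Apply Proposition 1 with $N+m$ observations, the same $\varepsilon$, the kernel $k_2$, and the conditional density $p(y+g(x)-\mathbb E\ell_{\Xi'}(x)\,|\,x)$. Keep only the configurations with exactly $m$ zero residuals, all located outside $B$, whose other coordinates lie in $A(g)$. Their total mass is at most one. Since $\binom{N+m}m\ge N^m/m!$, we get
$$\frac1{m!}\int F(\xi)\det\Big(\frac{K_{2,\xi}}{2\lambda}\Big)\prod_{(x,a)\in\xi}\mathbf 1_{B^c}(x)\,w(x)\,\mu(dx)\,da\le\frac1{(m+1)(m+2)},$$
where $K_{2,\xi}$ is the Gram matrix for $k_2$. The right sides sum to one over $m\ge0$.

In formula (4) for $\Xi^{(2)}$, separate the points outside $B$ from those in $B$, and use Fischer's inequality $\det K_{2,\xi\cup\xi'}\le\det K_{2,\xi}\det K_{2,\xi'}$. This yields
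$$\mathbb EF(\Xi')\le Z_B/Z_2=e^{o(\mathcal N)}/Z .$$

For a lower bound on $\mathbb EF(\Xi')$, we fix $z\in A(g)$ and apply Jensen's inequality to the expectation over $\Xi'$. There are three factors.

* The expected logarithm of the prefactor is at least $\mathcal N\log(N/n)-2\log(\mathcal N+2)=-o(\mathcal N)$.
* Put $t(x):=u_z(x)-f^*(x)+\bar\ell_{\Xi'}(x)$. By (A9) and (A13), $\mathbb E\sum_{\Xi'}t^2\le C(\delta^2+\kappa^{-6})\mathcal N$. By (A10) and the Cauchy–Schwarz inequality, the expected logarithm of the first product is at least $-o(\mathcal N)$.
* In the second product we use (A1). The linear terms have mean zero because $\bar\ell_{\Xi'}$ is centred. By (A13) the quadratic terms contribute at most $Cn\kappa^{-6}=C\mathcal N/\kappa^2$.

Thus $\mathbb EF(\Xi')\ge e^{-o(\mathcal N)}I_N(g)$, which proves (A14).

*Step 4: the density of $\mathcal S$.* Let $|\xi|=m\le C_1\mathcal N$ and $N:=n-m$. By (3) and (4), the measure $\mathbb P(\mathcal S\in\cdot\,,\ \Omega_B)$ has a density $q_B$ relative to the law of $\Xi$, with
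$$q_B(\xi)\le Z\int\mathbf 1_{\Omega_B}\prod_{(x,a)\in\xi}\frac{p(f(x)|x)}{w(x)}\prod_{i\le N}p(r_i+f(x_i)\,|\,x_i)\,dz. \tag{A15}$$
Here $z$ runs over the $N$ coordinates with non-zero residuals, and $f$ is the fit that $\xi$ and $z$ determine through (2). By (A10), $p\le1$ and $w\ge c$, the first product is at most $\exp(\sum_\xi\varphi_B)$, where $\varphi_B:=C\delta+C\mathbf 1_B$.

Write $f=f_1+f_2$ with $f_1\in H_1$ and $f_2=\ell_\xi+\varepsilon\sum_{i\le N}a_ik_2(\cdot,x_i)$. We discretize $f_1$; if $D=0$ there is nothing to discretize. Let $\phi_1,\dots,\phi_D$ be the eigenvectors spanning $H_1$, normalized in $L_2(w\,d\mu)$. Then $\sum_j\phi_j(x)^2\le2G(x,x)\le C\mathcal N$ once $\kappa\ge2$. On $\Omega_B$ we have $f_1=\sum_jc_j\phi_j$ with $\sum_jc_j^2\lambda/\sigma_j\le1$.

Put $h:=1/(\kappa\sqrt n)$. Round each $c_j$ at random to a neighbouring point of $h\mathbb Z$, independently and without bias, and call the resulting function $\tilde f_1$. For large $n$ it has three properties.

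* At every $x$, the variance of $\tilde f_1(x)$ is at most $Ch^2\mathcal N=o(\mathcal N/n)$.
* We have $\|\tilde f_1-f_1\|_{L_2(\mu)}^2\le CDh^2\le C\kappa^{-6}\le\delta^2$. Hence $z\in A(\tilde f_1+\ell_\xi)$.
* It belongs to $\mathcal G:=\{\sum_jc_j\phi_j:\ c\in h\mathbb Z^D,\ \sum_jc_j^2\lambda/\sigma_j\le4\}$.

The set $\mathcal G$ is small:
$$|\mathcal G|\le e^{4D}\prod_{j\le D}\sum_{l\in\mathbb Z}e^{-Dh^2l^2\lambda/\sigma_j}\le e^{4D}\prod_{j\le D}\Big(1+\sqrt{\frac{\pi\sigma_j}\lambda\cdot\frac{\kappa^6\mathcal N}D}\Big)=e^{o(\mathcal N)},$$
by (A11) and $D/\mathcal N\le C\kappa^{-\alpha}$.

By (A1), Jensen's inequality and the first property, the second product in (A15) is at most $e^{o(\mathcal N)}$ times the mean, over the rounding, of the same product with $\tilde f_1+f_2$ in place of $f$. By the other two properties, the integral of this mean over $\Omega_B$ is at most $\sum_{g\in\mathcal G}I_N(g+\ell_\xi)$. So (A14) gives
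$$q_B(\xi)\le e^{o(\mathcal N)}\exp\Big(\sum_\xi\varphi_B\Big).$$
This also holds for $|\xi|>C_1\mathcal N$, where $q_B=0$.

*Step 5: conclusion.* By (D1), (A9) and $\mu(B)\le\delta$, we have $\mathbb Eq_B(\Xi)^2\le e^{o(\mathcal N)}$. We sum over $B\in\mathcal B$. The conditional law of $\mathcal S$ given $\Omega$ then has a density $q$ with $\mathbb Eq(\Xi)^2\le e^{o(\mathcal N)}$. By Jensen's inequality, its relative entropy is at most $\log\mathbb Eq(\Xi)^2=o(\mathcal N)$.

Lemma A2, with $t\to0$ slowly, shows that the $W$-distance of this conditional law from $\Xi$ is $o(\mathcal N)$. On $\Omega^c$ we couple the two sets independently, at cost at most $\mathbb E[|S|\mathbf 1_{\Omega^c}]+\mathcal N\,\mathbb P(\Omega^c)$. By Step 1 this is $o(\mathcal N)$ as well. □

*Proof of Corollary 5*
The first two bounds follow from the definition of $W$ and from $\mathrm{Var}|\Xi|\le\mathcal N$.

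Let $u:=\hat f-\hat f^{(i)}$. The monotonicity argument used for $U$ above gives $\|u\|_H^2\le\varepsilon a_iu(X_i)$. So $r_i$ and $u(X_i)$ are both non-negative if $a_i\ge0$, and both non-positive if $a_i\le0$. Their sum $Y_i-\hat f^{(i)}(X_i)$ is almost surely non-zero. Hence, almost surely, $Y_i<\hat f^{(i)}(X_i)$ if and only if $a_i<0$.

The difference of the two probabilities therefore equals $n^{-1}\mathbb E\#\{i\in S:a_i<0\}$. The corresponding expected count for $\Xi$ is $(1-\tau)\mathcal N$. □

*Proof of Corollary 6*
Widom's theorem [23] states that, for a positive continuous $v=w\,d\mu/dx$ on the cube,
$$\#\{j:\sigma_j>t\}\sim(2\pi)^{-d}V_d\,(A/t)^\alpha\int v^\alpha dx\qquad(t\to0).$$
Let $c_*$ be the constant in front of the integral in the corollary. We have $\log Z=\int_0^\infty\#\{j:\sigma_j>t\}\,(t+2\lambda)^{-1}dt$, and so $\lambda^\alpha\log Z\to(c_*/\alpha)\int v^\alpha dx$. We apply this to the weights $w$ and $we^{t\varphi}$. By (4),
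$$\lambda^\alpha\log\mathbb E\exp\Big(t\sum_\Xi\varphi\Big)\to\frac{c_*}\alpha\int(e^{\alpha t\varphi}-1)v^\alpha\,dx .$$
The functions of $t$ on the left are convex and the limit is differentiable, so the derivatives at $t=0$ converge. This gives $\lambda^\alpha\mathbb E\sum_\Xi\varphi\to c_*\int\varphi v^\alpha dx$. The assertion now follows from (D2) and Theorem 4. □

*Proof of Corollary 7*
The function $f^*$ is the unique minimizer in $H$ of the convex continuous functional $\mathbb E[L_\tau(Y-f(X))-L_\tau(Y)]$. Hence $\|f_{P,\lambda}\|_H\le\|f^*\|_H$, and every weak limit point of $f_{P,\lambda}$ as $\lambda\to0$ equals $f^*$. So $f_{P,\lambda}\to f^*$ in $H$. The weight $w$ of Theorem 2 therefore converges uniformly to the constant $w_0>0$, the density of $e$ at zero.

For the constant weight $w_0$, the eigenvalues of $T$ are $w_0(1-q)q^j$, $j\ge0$. In the variable $t=\omega x$ and relative to Lebesgue measure, the eigenfunctions become the Hermite functions $h_j$ [24, Section 4.3.1]. In particular $\mathcal N=O(\log n)$. By Theorem 2, the total variation distance between the laws of $\mathcal S$ and $\Xi$ tends to zero, so it suffices to treat $\Xi$.

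For the weight $w_0$, the locations of $\Xi$ have the correlation operator $A_0=\sum_j\vartheta_jh_j\otimes h_j$, where $|\vartheta_j-\mathbf 1\{j<N\}|\le Cq^{|j-N|}$. The eigenvalues of the $N\times N$ GUE have the correlation operator $\Pi_N=\sum_{j<N}h_j\otimes h_j$. For the weight $w$, the operator is $A_w=\sqrt{w/w_0}\,\tilde A\sqrt{w/w_0}$. Here $(1-o(1))A_0\le\tilde A\le(1+o(1))A_0$, by monotonicity of the operator inverse. For every Borel set $J$, the trace norm therefore satisfies
$$\|\mathbf 1_J(A_w-\Pi_N)\mathbf 1_J\|_1\le o(1)\big(1+\operatorname{tr}\mathbf 1_J\Pi_N\mathbf 1_J\big)+C\sum_jq^{|j-N|}\int_Jh_j^2\,dt. \tag{A16}$$

Statements (i)–(iii) hold for the GUE [25]. For $J=\mathbb R$ the right side of (A16) is $o(N)$, and together with (D2) this gives (i).

Now fix $R>0$ and take $J=[-R/\sqrt N,R/\sqrt N]$ or $J=[\sqrt{2N}-RN^{-1/6},\infty)$. The expected number of GUE eigenvalues in $J$ is bounded [25]. After rescaling by $\sqrt{2j}$, the measures $h_j^2\,dt$ converge to the arcsine law, which has no atoms. Thus $\int_Jh_{N+l}^2\,dt\to0$ for each fixed $l$, and the right side of (A16) tends to zero. Laplace functionals and void probabilities on $J$ are Fredholm determinants, which are uniformly continuous on bounded sets in trace norm. They therefore have the same limits as for the GUE, which proves (ii) and (iii). □
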